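# Evaluation Complexity of Quantile Surrogates for Probabilistic Constrained Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The neural approximation method of Shen, Ouyang, Yang, and Zhuang learns the quantile function of a probabilistic constraint from a full table of $N$ scenarios at $K$ decision points. This article determines how far the number of constraint evaluations can be reduced. The decision set is $[0,1]^d$ with $d$ fixed, and the scenario constraints have uniform Hölder smoothness $s>0$ in the decision. Near the quantile, the distribution function has smoothness $m\ge1$ and slope bounded below. No smoothness bound in the uncertain parameter is assumed. For uniform accuracy $\epsilon$, the best full table has order $\epsilon^{-2-d/s}$ entries. The least possible number of evaluations is $\epsilon^{-p}$ up to logarithms, where**
$$p=\max\Big\{2,\ \ 2+\frac{d-s-\gamma}{sm},\ \ \frac{d-\gamma}{s}+\frac1m,\ \ \frac ds\Big\}. \tag{1}$$
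**Here $\gamma=0$ for nonadaptive methods and $\gamma=\min\{s,1\}$ for adaptive methods. The logarithmic factor is also determined unless $d\in\{s+\gamma,2s+\gamma\}$. The same exponent governs estimation of the minimum of the quantile function. A method that sees only exact quantile values needs at least order $\epsilon^{-d/m}$ of them, even for one affine constraint.**

***Index Terms*— Adaptive sampling, minimax lower bounds, multilevel Monte Carlo, probabilistic constraints, quantile function.**

## I. Introduction

A probabilistic constrained program (PCP) asks for a cheapest decision at which a random constraint holds with prescribed probability. When each value of the constraint requires a simulation, the number of evaluations is the main cost of solving the program.

Luedtke and Ahmed [2] bounded the number of scenarios needed by sample approximations, and Peña-Ordieres, Luedtke, and Wächter [3] optimized a smoothed empirical quantile. Shen *et al.* [1] proposed to learn the quantile function in advance. They draw $N$ scenarios, compute the empirical quantile at each of $K$ decision points, and fit a neural network to these labels. This takes $NK$ evaluations. Their convergence analysis does not say how many evaluations are necessary.

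For the mean of a random function, such questions belong to the theory of parametric integration. Heinrich and Sindambiwe [4] gave multilevel algorithms and lower bounds, and Heinrich [5] showed that adaptivity helps in certain Sobolev classes. Those results require an integrand that is smooth in the parameter, which the indicator of a constraint is not. Classical nonparametric regression [11] uses independent noise at each design point, so its lower bounds do not cover methods that reuse a scenario.

Two techniques are known for handling the indicator. Giles, Nagapetyan, and Ritter [6] smooth it with a kernel having vanishing moments; see also [7] on multilevel approximation of functions. Elfverson, Hellman, and Målqvist [8] refine only scenarios close to the threshold, and Haji-Ali, Spence, and Teckentrup [9] develop this idea further. These works give upper bounds for particular estimators. Gu and Rey [10] prove lower bounds for the deterministic computation of a single quantile. We know of no published minimax analysis of the evaluation cost of a quantile that depends on a decision.

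This article gives such an analysis. The main contribution is a family of hard constraints that yields a lower bound at every spatial scale. The hardest scale can be the coarsest, the finest, or an intermediate one. A matching algorithm combines the ideas of [4], [6], and [8] with refinement in the decision space. Under the assumptions of Section II, adaptivity lowers the exponent exactly when $s<d$, and a full table is never optimal. If only the lower bound on the density is retained, a full table becomes optimal in order.

Section II sets up the model. Sections III and IV prove the lower and upper bounds. Section V applies them to the training scheme of [1], and Section VI states what remains open.

## II. Problem Formulation

Let $\mathcal U=[0,1]^d$ and $\alpha\in(0,1)$. The program of interest is
$$\min_{u\in\mathcal U}J(u)\quad\text{s.t.}\quad \Pr\{h(u,\delta)\le0\}\ge1-\alpha,$$
where $\delta$ is a random scenario and $h$ takes values in $\mathbb R^{n_h}$. As in [1], put $\bar h=\max_jh_j$ and
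$$F(t,u)=\Pr\{\bar h(u,\delta)\le t\},\qquad Q(u)=\inf\{t:F(t,u)\ge1-\alpha\}.$$
The constraint is equivalent to $Q(u)\le0$.

For $\beta>0$ let $k=\lceil\beta\rceil-1$. The norm $\|g\|_\beta$ is the largest of the sup norms of the derivatives of $g$ of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. Fix $s>0$, $m\ge1$, and $B\ge1$.

*Assumption 1:* For every $\delta$ and $j$, $\|h_j(\cdot,\delta)-h_j(0,\delta)\|_s\le B$ on $\mathcal U$.

*Assumption 2:* For every $u$, on the interval $[Q(u)-1,Q(u)+1]$,

a) $F(t',u)-F(t,u)\ge(t'-t)/B$ whenever $t<t'$;

b) $\|F(\cdot,u)\|_m\le B$.

Constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,s,m,\alpha,B$. In particular, they do not depend on $n_h$ or on the dimension of $\delta$. The accuracy $\epsilon$ is sufficiently small. Our bounds are powers of $\epsilon$ times logarithms, so it suffices to prove them for any fixed multiple of $\epsilon$.

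*Remark 1:* Assumption 2 is a uniform, local counterpart of the positive density assumed in [1]. Put $\bar s=\min\{s,1\}$. Assumption 1 gives
$$|\bar h(u,\delta)-\bar h(u',\delta)|\le C|u-u'|^{\bar s}. \tag{2}$$
By monotonicity of quantiles, (2) also holds for $Q$ and for the empirical quantile $\tilde Q$ of $N$ scenarios. Assumption 2a and Hoeffding's inequality give, for fixed $u$ and $0<a\le1$,
$$\Pr\{|\tilde Q(u)-Q(u)|>a\}\le2e^{-2Na^2/B^2}. \tag{3}$$
Assumption 2b gives
$$\Pr\{|\bar h(u,\delta)-t|\le x\}\le2Bx\qquad\text{for }x>0,\ |t-Q(u)|\le\tfrac12. \tag{4}$$

An algorithm may randomize and may draw independent scenarios. One *evaluation* returns $h(u,\delta)$ for a chosen $u$ and a drawn $\delta$. Scenarios can be reused, and only evaluations are counted. The algorithm is *nonadaptive* if it selects all pairs $(u,\delta)$ before seeing a value of $h$. We use the index $\gamma=0$ for nonadaptive algorithms and $\gamma=\bar s$ for arbitrary, adaptive ones.

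Let $n_\gamma(\epsilon)$ be the least evaluation budget with which some algorithm returns $\hat Q$ satisfying
$$\Pr\Big\{\sup_{u\in\mathcal U}|\hat Q(u)-Q(u)|\le\epsilon\Big\}\ge\frac34 \tag{5}$$
for every problem obeying Assumptions 1 and 2. Define $n^*_\gamma(\epsilon)$ in the same way for estimating only $J^*=\min_uQ(u)$. This is the optimal value of the PCP
$$\min_{u\in\mathcal U,\ z\in\mathbb R}z\quad\text{s.t.}\quad\Pr\{\bar h(u,\delta)\le z\}\ge1-\alpha .$$
Clearly $n_\gamma^*\le n_\gamma$. We call the case $d\in\{s+\gamma,2s+\gamma\}$ *critical*.

Both bounds will be expressed through one function of the scale $r\in(0,1]$. Put $w=\epsilon^{1/m}$ and
$$v(r)=\frac{r^{2s}}{\max\{r^s,w\}},\qquad \pi(r)=\max\{r^\gamma,w\},\qquad \Lambda(r)=r^{-d}\pi(r)v(r). \tag{6}$$
Let $r_\ell=2^{-\ell}$, and let $L$ be the least integer with $r_L^s\le\epsilon$.

*Lemma 1:* The maximum of $\Lambda$ on $[\epsilon^{1/s},1]$ is $\epsilon^{2-p}$, with $p$ as in (1). Moreover:

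1) If $d<s+\gamma$, then $\Lambda(r)\le r^{s+\gamma-d}$ and $p=2$.
2) If $d\ge s+\gamma$, the maximum is attained at $w^{1/s}$ or at $\epsilon^{1/s}$. Outside the critical case,
$$\Big(\sum_{\ell=0}^L\Lambda(r_\ell)^{1/3}\Big)^3\lesssim\epsilon^{2-p}.$$
In the critical case this holds with an additional factor $\log^3(1/\epsilon)$.

*Proof (Lemma 1):* The function $\Lambda$ is continuous, and since $\gamma\le s$,
$$\Lambda(r)=\begin{cases}r^{s+\gamma-d},& r^s\ge w,\\ r^{2s+\gamma-d}/w,& r^s\le w\le r^\gamma,\\ r^{2s-d},& r^\gamma\le w.\end{cases}$$
On each side of $w^{1/s}$, $\log\Lambda$ is convex in $\log r$. The maximum is therefore at $1$, $w^{1/s}$, or $\epsilon^{1/s}$, and substitution gives (1). All three exponents are at least $s+\gamma-d$, which proves 1).

If $d\ge s+\gamma$, then $\Lambda(w^{1/s})\ge\Lambda(1)$. On a range with nonzero exponent, the sum is geometric and is comparable to its largest term. Outside the critical case, only the third exponent can vanish. That range then contributes at most $L+1$, which is negligible because $p>2$. In the critical case, bound each of the $L+1$ terms by the largest. □

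## III. Lower Bounds

### A. A Family of Hard Constraints

Fix the following three functions.

1) A smooth $\psi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$.
2) A smooth $\chi:\mathbb R\to[0,1]$, supported in $[-3/4,3/4]$, with $\sum_{j\in\mathbb Z}\chi(x-j)=1$. Thus $\chi=1$ on $[-1/4,1/4]$.
3) A distribution function $F_0$ with a positive continuous density, such that $F_0(x)=1-\alpha+\rho x$ for $|x|\le4+\sqrt d$. Here $\rho>0$ is a small constant.

Choose a power of two $r\in[\epsilon^{1/s},1]$. Let $W\le1$ be the least power of two with $W\ge\max\{r^s,w\}$, and put
$$\eta=r^s/8,\qquad \tau=c_0\epsilon/r^s,$$
where $c_0\le1/2$ is a small constant. Partition $\mathcal U$ into cubes $A$ of side $r$, and let $\psi_A$ be the copy of $\psi$ translated and dilated to $A$.

A scenario is $\delta=(\xi,\omega,j,i)\in\mathbb R^4$. The variable $\xi$ has law $F_0$, $\omega$ is a fair sign, and $i$ is uniform on $\{1,\dots,T\}$. These three are independent. Given them, the integer $j$ has probabilities $\chi(\xi/W-j)$. Define the scalar constraint
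$$h(u,\delta)=\xi+\omega(u_1-\zeta)+\eta\,\mathbb I(\omega=1)\sum_A\sigma_{A,j,i}\,\psi_A(u). \tag{7}$$
Its unknown parameters are a shift
$$\zeta\in r/2+\{0,W,\dots,1-W\}$$
and a finite array of signs $\sigma_{A,j,i}$, indexed by $|j|W\le5$. For all other $j$, set $\sigma_{A,j,i}=0$. The law of $\delta$ depends on neither parameter. Write
$$\mu_{A,j}=\frac1T\sum_{i=1}^T\sigma_{A,j,i}.$$

Call $u\in A$ a *test point* for $(A,j)$ if $\psi_A(u)=1$ and $|\zeta-u_1-jW|\le W/16$. Let $\mathcal C_\zeta$ be the set of pairs that have a test point.

*Lemma 2:* There are $c_0>0$ and $B_0$, depending only on $d,s,m,\alpha$, such that the following holds whenever all $|\mu_{A,j}|\le2\tau$. Constraint (7) satisfies Assumptions 1 and 2 for $B\ge B_0$. Furthermore,
$$\sup_u|Q(u)|\le\frac\eta2\max_{A,j}|\mu_{A,j}|,\qquad Q(u)=\frac\eta2\mu_{A,j}\ \text{ at a test point for }(A,j). \tag{8}$$

*Proof (Lemma 2):* We use a scaling fact. If $0<y\le1$ and the derivatives of $g$ of every order $k\le\lceil\beta\rceil$ are bounded by $y^{\beta-k}$, then $\|g\|_\beta\le C$. To bound the Hölder constant, treat separately points at distance below and above $y$. Since the $\psi_A$ have disjoint supports, this fact with $y=r$ gives Assumption 1.

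Fix $u\in A$ and $|t|\le2$. Put $b=\eta\psi_A(u)$, $x_0=t-u_1+\zeta$, and
$$g_A(x)=\sum_j\mu_{A,j}\chi(x/W-j).$$
We have $|x_0|+b<4$. Given $\xi=x$ with $|x|\le4$, the entry $\sigma_{A,j,i}$ is a sign with mean $g_A(x)$. Hence
$$\Pr\{h\le t\mid\omega=1\}=F_0(x_0-b)+\frac\rho2\int_{x_0-b}^{x_0+b}(1-g_A(x))\,dx.$$
Given $\omega=-1$, the probability is $F_0(t+u_1-\zeta)$. Averaging the two cancels the shift:
$$F(t,u)=1-\alpha+\rho t-\frac\rho4\int_{-b}^{b}g_A(t-u_1+\zeta+x)\,dx. \tag{9}$$

For $k\le\lceil m\rceil$, the $k$th derivative in $t$ of the integral is at most
$$C\eta\tau W^{-k}\le Cc_0W^{m-k}$$
in absolute value. For small $c_0$ we obtain $\partial_tF\ge\rho/2$ and $\|F(\cdot,u)\|_m\le C$ on $[-2,2]$. The integral itself is at most $2\eta\max|\mu_{A,j}|$ in absolute value. This proves the first part of (8). In particular $|Q|\le1$, so Assumption 2 holds.

At a test point, and for $|t|\le\eta/2$, the argument of $g_A$ in (9) lies within $W/16+3\eta/2\le W/4$ of $jW$. There $g_A=\mu_{A,j}$, so
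$$F(t,u)=1-\alpha+\rho(t-\eta\mu_{A,j}/2).$$
This proves the second part of (8). □

*Remark 2:* Each $h(u,\delta)$ in (7) has a continuous, strictly positive density on $\mathbb R$. Also, $h$ extends to a smooth function of $(u,\delta)$, because $\omega,j,i$ are integers. The examples therefore meet the differentiability requirement and Assumption 1 of [1].

*Lemma 3:* The number $M=|\mathcal C_\zeta|$ does not depend on $\zeta$, and
$$M\ge\frac{\max\{r,W\}}{16\,r^dW}. \tag{10}$$
Each pair $(A,j)$ belongs to $\mathcal C_\zeta$ for at most a fraction $3\max\{r,W\}$ of the shifts.

*Proof (Lemma 3):* Increasing $\zeta$ by $W$ increases $j$ by one, so $M$ is constant.

Suppose $W\le r$. Starting from the center of any cube, move along the first axis by multiples of $W$, up to distance $r/4$. This gives test points for at least $r/(2W)$ values of $j$.

Suppose $W>r$. A center with first coordinate $r/2+kr$ is a test point whenever $kr\bmod W\in[0,W/16]$. This covers at least $1/16$ of the cubes, and (10) follows.

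Finally, $(A,j)\in\mathcal C_\zeta$ confines $\zeta$ to an interval of length $r+W/8$. Such an interval contains at most $r/W+2$ of the $1/W$ shifts. □

### B. Recovering Many Biased Coins

The next estimate is of a kind familiar from noisy computation [12]. We prove the version needed here.

*Lemma 4:* Let $\theta_1,\dots,\theta_M$ be independent fair signs and let $0<\tau\le1/2$. Each toss of coin $k$ gives a fresh sign with mean $\tau\theta_k$. Suppose an adaptive randomized procedure makes boundedly many tosses and recovers all $\theta_k$ with probability at least $0.7$. Then its expected number of tosses satisfies
$$\bar n\ge\frac{M\log(3M/2)}{60\tau^2}.$$

*Proof (Lemma 4):* Let $S_k$ be the sum of the outcomes of coin $k$. Given the transcript, the $\theta_k$ are independent, with log-odds $\lambda_k=S_k\log\frac{1+\tau}{1-\tau}$ and means $\tanh(\lambda_k/2)$. Each toss of coin $k$ adds $\tau$ in expectation to $\theta_kS_k$. Therefore
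$$\mathbb E\sum_k|\lambda_k|\tanh(|\lambda_k|/2)=\mathbb E\sum_k\theta_k\lambda_k\le3\tau^2\bar n. \tag{11}$$

The conditional probability of success is at most $\Pi=\prod_k(1+e^{-|\lambda_k|})^{-1}$. Since $\mathbb E\Pi\ge0.7$, the event $\Pi\ge0.6$ has probability at least $1/4$. On this event $\sum_ke^{-|\lambda_k|}\le2/3$. Then every $\tanh(|\lambda_k|/2)$ is at least $1/5$, and Jensen's inequality gives $\sum_k|\lambda_k|\ge M\log(3M/2)$. Insert these bounds in (11). □

### C. Lower Bound Analysis

*Theorem 1:* Let $B\ge B_0$ and $\gamma\in\{0,\bar s\}$. Then
$$n_\gamma(\epsilon)\ge n^*_\gamma(\epsilon)\gtrsim\epsilon^{-p}.$$
If $d\ge s+\gamma$, then also
$$n_\gamma(\epsilon)\gtrsim\epsilon^{-p}\log(1/\epsilon).$$
These bounds hold even if the algorithm knows the law of $\delta$ and may choose any scenario in its support.

*Proof (Theorem 1):* Use (7) and the accuracy $\eta\tau/10=c_0\epsilon/80$. Fix $\zeta$ and reveal it to the algorithm for now.

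We draw the array at random. Each pair $(A,j)$ is a coin with mean in $\{0,\pm\tau\}$, and its $T$ entries are independent tosses. Take $T$ so large that, with probability at least $0.99$, every $\mu_{A,j}$ is within $\tau/4$ of the mean of its coin. Lemma 2 applies on that event.

An evaluation of (7) can be simulated by reading at most one entry. An entry not read before is a fresh toss. Let $\bar n_\zeta$ be the expected number of tosses of coins in $\mathcal C_\zeta$.

*Estimating $Q$.* Give the coins means $\tau\theta_{A,j}$, with independent fair signs $\theta_{A,j}$. By (8), the signs of $\hat Q$ at the test points recover all $\theta_{A,j}$ in $\mathcal C_\zeta$ with probability at least $0.99\cdot0.75>0.7$. The remaining coins are independent of these and count as internal randomness. Lemma 4 gives
$$\bar n_\zeta\gtrsim M\tau^{-2}\log(3M/2). \tag{12}$$

*Estimating $J^*$.* Let $P_0$ be the law of the transcript when all coins are fair. For $k\in\mathcal C_\zeta$, let $P_k$ be its law when coin $k$ alone has mean $-\tau$. On the event above, (8) gives $J^*\ge-\eta\tau/8$ in the first case and $J^*\le-3\eta\tau/8$ in the second. Comparing the estimate with $-\eta\tau/4$ shows that $P_0$ and $P_k$ have total variation distance at least $0.48$.

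Let $N_k$ count the tosses of coin $k$. Pinsker's inequality and the chain rule for relative entropy give
$$2(0.48)^2\le\mathrm{KL}(P_0\|P_k)=\tfrac12\log\frac1{1-\tau^2}\;\mathbb E_0N_k\le\tau^2\,\mathbb E_0N_k.$$
Summing over $k$, we obtain, under $P_0$,
$$\bar n_\zeta\gtrsim M\tau^{-2}. \tag{13}$$

*Counting evaluations.* Any algorithm with budget $n$ has $\bar n_\zeta\le n$. For a nonadaptive algorithm that is not told $\zeta$, the law of its list of queries does not depend on $\zeta$ or on the array. Each query determines one pair $(A,j)$. By Lemma 3, some shift then satisfies $\bar n_\zeta\le3n\max\{r,W\}$.

Now $\max\{r,W\}\asymp\max\{r^{\bar s},w\}$ and $\tau^{-2}/W\asymp\epsilon^{-2}v(r)$. Thus (10), (12), and (13) give, for both types of algorithm,
$$n\gtrsim\epsilon^{-2}\Lambda(r)\log(2/r)\ \text{ for }Q,\qquad n\gtrsim\epsilon^{-2}\Lambda(r)\ \text{ for }J^*.$$
Choose $r$ within a factor two of the maximizer in Lemma 1. When $d\ge s+\gamma$, this choice has $\log(2/r)\asymp\log(1/\epsilon)$. □

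## IV. Algorithms Attaining the Lower Bounds

### A. Multilevel Approximation of the Distribution Function

On each dyadic cube of side $r_\ell$, interpolate every component of $h(\cdot,\delta)$ by a tensor-product polynomial of coordinate degree $\lceil s\rceil-1$. Use rescaled copies of one fixed grid, so that each cube takes $O(1)$ evaluations. Let $\bar h_\ell$ be the maximum of the interpolants. Taylor's theorem and polynomial reproduction give
$$|\bar h_\ell-\bar h|\le Cr_\ell^s. \tag{14}$$
On each cube, $\bar h_\ell$ is Lipschitz with constant $C/r_\ell$.

Following [6], choose a Lipschitz function $\Phi$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\int x^k\Phi'(x)\,dx=0$ for all integers $1\le k<m$. One can take $\Phi$ polynomial on $[-1,1]$. Put $W_\ell=\max\{r_\ell^s,w\}$ and
$$X_\ell(t,u,\delta)=\Phi\Big(\frac{t-\bar h_\ell(u,\delta)}{W_\ell}\Big),\qquad D_0=X_0,\qquad D_\ell=X_\ell-X_{\ell-1}.$$

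Write $v_\ell,\pi_\ell,\Lambda_\ell$ for the values of (6) at $r_\ell$, and let $\Sigma=\sum_{\ell=0}^L\Lambda_\ell^{1/3}$. For a confidence parameter $\lambda\ge1$, set
$$e_\ell=\epsilon\Big(\frac{\Lambda_\ell^{1/3}}{\Sigma}+\frac1{(\ell+1)^2}\Big),\qquad N_\ell=\Big\lceil\frac{\lambda(\ell+1)v_\ell}{e_\ell^2}\Big\rceil. \tag{15}$$
Then $\sum_\ell e_\ell\le3\epsilon$ and $e_\ell\le2\epsilon\le Cr_\ell^s$. Since $v_\ell\ge r_\ell^{2s}$, the rounding in (15) costs only a constant factor. With independent scenarios $\delta_{\ell,i}$, define
$$\hat F(t,u)=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}D_\ell(t,u,\delta_{\ell,i}). \tag{16}$$

*Lemma 5:* Under Assumptions 1 and 2, there is a constant $C_1$ with the following property. If $\epsilon\le2^{-m}$, then with probability at least $1-2^{-\lambda}$,
$$|\hat F-F|\le C_1\epsilon\quad\text{on }\mathcal T=\{(t,u):u\in\mathcal U,\ |t-Q(u)|\le1/2\}.$$

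*Proof (Lemma 5):* *Bias.* We have $\mathbb E\hat F=\mathbb EX_L$ and $W_L=w\le1/2$. Replacing $\bar h_L$ by $\bar h$ changes $X_L$ by at most $C\epsilon/w$, and only when $|\bar h-t|\le Cw$. By (4), the mean changes by $O(\epsilon)$. Taylor's theorem and the vanishing moments give
$$\mathbb E\,\Phi\Big(\frac{t-\bar h}{w}\Big)=\int_{-1}^1F(t-wx,u)\Phi'(x)\,dx=F(t,u)+O(w^m).$$
The bias is therefore $O(\epsilon)$ on $\mathcal T$.

*Variance.* For $\ell\ge1$,
$$|D_\ell|\le C\frac{r_\ell^s}{W_\ell}\,\mathbb I\big(|\bar h-t|\le CW_\ell\big). \tag{17}$$
Indeed, outside the indicated event, (14) and $W_{\ell-1}\le2^sW_\ell$ show that $X_\ell=X_{\ell-1}\in\{0,1\}$. If $W_{\ell-1}=W_\ell$, the size bound follows from (14) and the Lipschitz property of $\Phi$. Otherwise $W_\ell<r_{\ell-1}^s$, and boundedness of $\Phi$ suffices. By (4), $\mathbb ED_\ell^2\le Cv_\ell$ on $\mathcal T$. The size and second moment bounds also hold for $\ell=0$.

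*Uniformity.* We use two standard inequalities [15]. Consider the average of $N$ independent copies of a variable $Y$ with $|Y|\le b$ and $\mathbb EY^2\le v$. Bernstein's inequality bounds its deviation from $\mathbb EY$ by $\sqrt{2vx/N}+2bx/N$. Hoeffding's inequality bounds it by $b\sqrt{2x/N}$. Each bound fails with probability at most $2e^{-x}$.

Let $Z_\ell$ be the centered $\ell$th average in (16). For $u$ within one cube of level $\ell$, $D_\ell$ is Lipschitz in $(t,u)$ with constant $Cr_\ell^{-1-s}$. Also, $\mathcal T$ has bounded diameter and $\sqrt{v_\ell}\ge r_\ell^s$. There are therefore nets $\mathcal N_j\subset\mathcal T$, $j\ge0$, with $\log|\mathcal N_j|\le C(1+\ell+j)$, such that every $z\in\mathcal T$ has a point $z_j\in\mathcal N_j$ with
$$\sup_\delta|D_\ell(z,\delta)-D_\ell(z_j,\delta)|\le2^{-j}\sqrt{v_\ell}.$$

Write $Z_\ell(z)=Z_\ell(z_0)+\sum_{j\ge1}\big(Z_\ell(z_j)-Z_\ell(z_{j-1})\big)$. Apply Bernstein's inequality on $\mathcal N_0$. At step $j\ge1$ there are at most $|\mathcal N_j||\mathcal N_{j-1}|$ differences, each with summands bounded by $3\cdot2^{-j}\sqrt{v_\ell}$. Apply Hoeffding's inequality to these. At every step take $x=C\lambda(1+\ell+j)$ with $C$ large. A union bound gives, except with probability $2^{-\lambda-\ell-1}$,
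$$\sup_{\mathcal T}|Z_\ell|\lesssim\sqrt{\frac{\lambda(\ell+1)v_\ell}{N_\ell}}+\frac{r_\ell^s}{W_\ell}\frac{\lambda(\ell+1)}{N_\ell}\le e_\ell+\frac{e_\ell^2}{r_\ell^s}\lesssim e_\ell.$$
Summing over $\ell$ completes the proof. □

Call a function $q$ a *pilot of radius $a$* if $\sup|q-Q|\le a\le1/4$. Given a pilot, define
$$\hat Q(u)=\text{the least minimizer of }|\hat F(t,u)-(1-\alpha)|\text{ over }|t-q(u)|\le a. \tag{18}$$
The search band lies in $\mathcal T$ and contains the graph of $Q$. On the event of Lemma 5, we thus have $|F(\hat Q(u),u)-(1-\alpha)|\le2C_1\epsilon$. Assumption 2a gives
$$\sup|\hat Q-Q|\le C_2\epsilon,\qquad C_2=2BC_1. \tag{19}$$

A pilot of any fixed radius costs $O(1)$ nonadaptive evaluations. Take empirical quantiles on a sufficiently fine fixed grid and extend them piecewise constantly. By (2) and (3), a constant sample size makes this succeed with probability at least $31/32$.

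### B. Algorithms for Training the Surrogate

The *nonadaptive algorithm* constructs a pilot of radius $1/4$. It computes all interpolants in (16), with $\gamma=0$ and $\lambda=6$, and returns (18).

The *adaptive algorithm* uses $\gamma=\bar s$ and works in stages. A stage with accuracy parameter $\epsilon$ receives a pilot $q$ of radius $a=2C_2\epsilon$ and draws fresh scenarios. Those of level zero are interpolated directly. Each scenario $\delta$ of level $\ell\ge1$ is processed as follows, with $\Gamma$ a large constant.

1) Visit the cube $\mathcal U$.
2) At a visited cube $A$ of level $k$, evaluate $h$ at its center $x_A$. Call $A$ *active* if $|\bar h(x_A,\delta)-q(x_A)|\le\Gamma\pi_k$.
3) If $A$ is not active, record $D_\ell=0$ on $A$.
4) If $A$ is active and $k<\ell$, visit its children.
5) If $A$ is active and $k=\ell$, compute $D_\ell$ on $A$ from the interpolants on $A$ and on its parent.

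The stage returns (18).

To chain the stages, put $\epsilon_*=\min\{2^{-m},1/(8C_2)\}$, and let $I$ be the largest integer with $2^I\epsilon\le\epsilon_*$. Start from a pilot of radius $C_2\epsilon_*$. For $i=I,\dots,0$, run a stage with accuracy parameter $2^i\epsilon$ and $\lambda=i+6$. Each output is the pilot of the next stage.

### C. Cost Analysis

*Theorem 2:* Let $B\ge B_0$ and $\gamma\in\{0,\bar s\}$. Then
$$n_\gamma(\epsilon)\asymp\begin{cases}\epsilon^{-2},&d<s+\gamma,\\ \epsilon^{-p}\log(1/\epsilon),&d>s+\gamma,\ d\ne2s+\gamma.\end{cases}$$
In the critical case,
$$\epsilon^{-p}\log(1/\epsilon)\lesssim n_\gamma(\epsilon)\lesssim\epsilon^{-p}\log^4(1/\epsilon).$$
The upper bounds hold for every $B\ge1$ and use only $O(\epsilon^{-2})$ scenarios.

*Proof (Theorem 2):* The lower bounds are Theorem 1. The nonadaptive algorithm is correct by (19). It spends $O(r_\ell^{-d})$ evaluations on a scenario of level $\ell$, and in this case $\pi_\ell=1$.

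Consider an adaptive stage with a valid pilot. Let $A$ be an inactive cube of level $k\le\ell$, let $u\in A$, and let $|t-q(u)|\le a$. By (2),
$$|t-q(x_A)|\le3a+Cr_k^{\bar s}\le C\pi_k.$$
Hence $|\bar h(u,\delta)-t|\ge(\Gamma-C)\pi_k$. Since $W_\ell\le\pi_k$, (17) shows that $D_\ell(t,u,\delta)=0$ when $\Gamma$ is large. The stage therefore computes (16) exactly on the search band, and (19) applies.

The fresh scenarios are independent of the pilot. By (4), a cube of level $k$ passes the activity test with probability at most $2B\Gamma\pi_k$. The expected cost of a scenario of level $\ell$ is thus at most
$$C\sum_{k\le\ell}r_k^{-d}\pi_k.$$
Successive terms grow by a factor at least $2^{d-\gamma}\ge1$. The sum is always $O((\ell+1)r_\ell^{-d}\pi_\ell)$, and it is $O(r_\ell^{-d}\pi_\ell)$ if $d>\gamma$.

We now sum over levels, for either the nonadaptive algorithm or one adaptive stage. If $d<s+\gamma$, use $e_\ell\ge\epsilon(\ell+1)^{-2}$ and Lemma 1. The expected cost is at most
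$$C\lambda\epsilon^{-2}\sum_\ell(\ell+1)^6\Lambda_\ell\lesssim\lambda\epsilon^{-2}.$$
If $d\ge s+\gamma$, then $d>\gamma$, and we use $e_\ell\ge\epsilon\Lambda_\ell^{1/3}/\Sigma$. The expected cost is at most
$$C\lambda\sum_\ell\frac{(\ell+1)\Lambda_\ell}{e_\ell^2}\le C\lambda(L+1)\epsilon^{-2}\Sigma^3.$$
By Lemma 1, this is at most a constant times $\lambda$ times the asserted bound. Since $v_\ell\le r_\ell^s$, the number of scenarios is at most
$$C\lambda\epsilon^{-2}\sum_\ell(\ell+1)^5r_\ell^s\lesssim\lambda\epsilon^{-2}.$$

It remains to combine the adaptive stages. The bounds for stage $i$ are at most $C(i+6)4^{-i}$ times the asserted bounds, so they sum to the same order. The initial pilot and all stages are accurate with probability at least $15/16$. Stop the algorithm when its cost exceeds eight times the sum of the expected-cost bounds. Apply Markov's inequality to the total cost of the stages whose pilots are valid. It shows that stopping adds at most $1/8$ to the failure probability. The success probability is at least $13/16$. □

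*Remark 3:* The output can be given the sigmoid form used in [1] without further evaluations. Interpolate $\hat Q$ multilinearly on a grid of mesh at most $\epsilon^{1/\bar s}$. By (2), the result is within $C\epsilon$ of $Q$. One-hidden-layer sigmoid networks are dense in $C(\mathcal U)$ [14], so this continuous function can be replaced by such a network $\hat H$. If $\sup|\hat H-Q|\le\epsilon$, then
$$\{Q\le-2\epsilon\}\subseteq\{\hat H\le-\epsilon\}\subseteq\{Q\le0\}.$$
We make no claim about the width of this network or the arithmetic needed to fit it.

## V. Application to Sample-Based Neural Approximation

The training scheme of [1] evaluates a full table and then keeps one quantile label per decision point. We examine these two choices separately. The constant $B_0$ is enlarged if necessary.

Both examinations use the following observation. Suppose a base problem has $M$ alternatives, and the $k$th gives the same answers as the base except at decision points in a set $E_k$. Suppose the $E_k$ are disjoint and no output is correct for both the base and an alternative. On the base problem, an algorithm with success probability $3/4$ must visit each $E_k$ with probability at least $1/2$. Its budget of decision points is therefore at least $M/2$.

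### A. Full Tables

A *full-table method* evaluates $N$ scenarios at each of $K$ decision points and processes the $NK$ values in any way.

*Theorem 3:* Let $B\ge B_0$.

1) Under Assumptions 1 and 2, every algorithm satisfying (5) needs a budget of $\Omega(\epsilon^{-2})$ scenarios and $\Omega(\epsilon^{-d/s})$ decision points. The least cost of a full-table method has order $\epsilon^{-2-d/s}$.
2) If Assumption 2b is dropped, the least cost over all adaptive algorithms has order $\epsilon^{-2-d/s}\log(1/\epsilon)$. A full-table method attains it.

*Proof (Theorem 3):* 1) Take $r=1$ in (7). There is one cube, so all evaluations of a given scenario read the same entry. Inequality (12) then bounds the number of scenarios.

Next take a power of two $r$ with $r^s\asymp\epsilon$ and $r^s>2\epsilon$. Compare $h=\xi$ with the $r^{-d}$ alternatives $h=\xi+r^s\psi_A$. The observation above bounds the number of decision points.

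Conversely, the nonadaptive algorithm uses $O(\epsilon^{-2})$ scenarios and $O(\epsilon^{-d/s})$ distinct decision points. Completing its table gives the upper bound.

2) Take $N=\lceil C\epsilon^{-2}\log(1/\epsilon)\rceil$ scenarios. Apply (3) on a grid of mesh comparable to $\epsilon^{1/\bar s}$, and extend the bound by (2). This gives $\sup|\tilde Q-Q|\lesssim\epsilon$ with probability at least $3/4$. By (14), replacing $\bar h$ by $\bar h_L$ changes $\tilde Q$ by $O(\epsilon)$. This proves the upper bound.

For the lower bound, take a power of two $r$ with $r^s\asymp\epsilon$, and put $\kappa=\min\{\alpha,1-\alpha\}$. With probability $1-\kappa$, let $h$ be a variable independent of $u$. Choose its positive continuous density so that this branch contributes $1-\alpha-\kappa/2+\rho_1t$ to $F(t,u)$ for $|t|\le2$, where $\rho_1>0$ is a small constant. With probability $\kappa$, let
$$h=r^s\Big(\xi'+\sum_A\sigma_{A,i}\psi_A(u)\Big).$$
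Here $\xi'$ has a continuous density supported in $[-1/2,1/2]$, and $i$ is independent and uniform on $\{1,\dots,T\}$.

Then $|Q|\le3r^s/2$, and Assumptions 1 and 2a hold. Let $\mu_A$ be the average of the signs $\sigma_{A,i}$. At the center $x_A$ of $A$,
$$F(t,x_A)=1-\alpha+\rho_1t-\kappa\mu_A/2\qquad\text{for }|t|<r^s/2.$$
Draw the signs with means $\tau\theta_A$, where the $\theta_A$ are independent fair signs and $\tau=\rho_1r^s/(2\kappa)\asymp\epsilon$. For large $T$, with probability at least $0.99$, every $\mu_A$ is within $\tau/4$ of $\tau\theta_A$. In that case $Q(x_A)=\kappa\mu_A/(2\rho_1)$ and $\theta_AQ(x_A)\ge3r^s/16$. An estimate with accuracy $r^s/8$ recovers every $\theta_A$. Each evaluation reads at most one sign, so Lemma 4 with $M=r^{-d}$ finishes the proof. □

### B. Quantile Labels

Now suppose the learner receives the exact value $Q(u)$ at each point it chooses, and nothing else. The construction below uses the cancellation of plane waves in odd dimensions that underlies Huygens' principle [13].

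*Theorem 4:* Let $B\ge B_0$, and consider scalar constraints that are affine in $u$ and satisfy Assumptions 1 and 2. Estimating $Q$ uniformly, or estimating $J^*$, to accuracy $\epsilon$ with probability $3/4$ requires $\Omega(\epsilon^{-d/m})$ exact labels, even if they are chosen adaptively. On the same class, $O(\epsilon^{-2})$ nonadaptive evaluations of $h$ suffice.

*Proof (Theorem 4):* These constraints satisfy Assumption 1 for every $s$, after changing $B$ by a constant factor. Taking $s>d$ in Theorem 2 proves the upper bound.

Choose an odd integer $\nu\ge\max\{d,3\}$. Let $a$ consist of the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^\nu$. For $x\in\mathbb R^d$, the variable $a^Tx$ has the law of $|x|Y$. The density of $Y$ on $[-1,1]$ is proportional to $(1-y^2)^{(\nu-3)/2}$, a polynomial of degree $\nu-3$.

Choose a smooth $g$, supported in $(-1,1)$, with $g(0)=1$ and orthogonal to all polynomials of degree at most $\nu-3$. For example, differentiate $\nu-1$ times a bump function that equals $y^{\nu-1}/(\nu-1)!$ near zero. Let $\xi$ be independent of $a$, with distribution function $F_0(x)+c_0\epsilon g(x/w)$. For small $c_0$, its density lies in $[\rho/2,2\rho]$ when $|x|\le4+\sqrt d$.

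For $u_0\in\mathcal U$, put $h=\xi+a^T(u-u_0)$. Since $\mathbb Ea=0$, for $|t|\le2$ we have
$$F(t,u)=1-\alpha+\rho t+c_0\epsilon\,\mathbb E\,g\Big(\frac{t-|u-u_0|Y}{w}\Big).$$
Because $w^m=\epsilon$, the scaling fact in the proof of Lemma 2 verifies Assumption 2.

If $|u-u_0|\ge w$, the expectation at $t=0$ integrates $g$, over its whole support, against a polynomial of degree $\nu-3$. It vanishes, so $Q(u)=0$. At $u_0$ we have $F(0,u_0)=1-\alpha+c_0\epsilon$, and hence $Q(u_0)\le-c_0\epsilon/(2\rho)$.

The base problem, with $g$ replaced by zero, has $Q\equiv0$. There are $\Omega(w^{-d})$ disjoint balls of radius $w$ with centers in $\mathcal U$. The observation at the start of this section gives the lower bound. □

*Remark 4:* Theorem 4 also covers any fitting rule that must succeed for all labels within a given tolerance of the truth, since exact labels are among those inputs. It does not cover rules that exploit the joint sampling fluctuations of empirical labels.

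### C. Results and Discussion

Table I lists exponents of $1/\epsilon$, ignoring logarithms. Its four rows realize, in order, the four terms of (1) for adaptive methods.

**TABLE I. Optimal Cost Exponents Under Assumptions 1 and 2**

| $(d,s,m)$ | Full table | Nonadaptive | Adaptive |
|---|---|---|---|
| $(4,5,1)$ | $14/5$ | $2$ | $2$ |
| $(4,2,2)$ | $4$ | $5/2$ | $9/4$ |
| $(8,2,3/2)$ | $6$ | $14/3$ | $25/6$ |
| $(8,2,4)$ | $6$ | $17/4$ | $4$ |

In the first row, the whole quantile function costs the same order as its value at one point. A learner using only exact labels needs at least order $\epsilon^{-4}$ of them. In the second row, the cost is set by the intermediate scale $\epsilon^{1/(sm)}$, which is much coarser than the finest interpolation mesh $\epsilon^{1/s}$.

## VI. Conclusion

Under Assumptions 1 and 2, the optimal exponent for training a quantile surrogate is (1), and the same exponent is required to estimate $\min_uQ(u)$. The optimal surrogate cost is determined up to constants outside the critical case. It is smaller than that of any full table by a power of $\epsilon$, and this saving disappears when only a lower bound on the density is assumed. A factor $\log^3(1/\epsilon)$ remains between the bounds in the critical case, and the exact logarithmic factor for the optimal value is not determined when $d\ge s+\gamma$.
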